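# In-Context Learning from Co-occurrence: Two Relationships Can Share Their Words, Three Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Wibisono and Wang showed that a continuous bag of words (CBOW) model, trained on unstructured sentences, can choose in context between two word relationships with disjoint answer sets. We determine how far this extends to relationships with the same inputs and the same answers, where word frequencies say nothing about the task. For any two such one-to-one relationships, we characterize the prediction of the squared-loss CBOW model on every prompt. For two random relationships on $K$ inputs, its accuracy with $\ell$ examples is exactly

$$1-\frac{1}{2(\ell+1)}\left(1-\binom{K}{\ell+1}^{-1}\right)$$

when prompt words are excluded from the output. No predictor that uses co-occurrence statistics and ignores word order does better. For any fixed number $R\ge3$ of random relationships, every predictor based on co-occurrence has accuracy at most $1/R+o(1)$ when $\ell=o(K)$, even if it uses word order. We also prove that no choice of CBOW weights selects reliably among three.

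## 1 Introduction

In-context learning (ICL) requires a model to infer a task from the examples in its prompt. Often the vocabulary gives the task away. The prompt *Peru Lima, Kenya Nairobi, Japan* contains cities and no currencies, so one can prefer *Tokyo* to *yen* without checking which city goes with which country.

Wibisono and Wang [1] proved that this kind of task selection needs neither attention nor positions. In their Theorem 2, CBOW chooses between two relationships with disjoint answer sets, because answers of the same type occur together in training.

Now suppose that a company reshuffles its offices. The relationships *(employee)-(old office)* and *(employee)-(new office)* use the same words equally often. Only the pairing distinguishes them, and CBOW discards the pairing when it adds up the prompt. One might expect co-occurrence modeling to fail here.

**This work.** We show that it succeeds for two relationships and fails from three onward.

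The first set of results constructs the successful example. The word pairs of two relationships form a union of cycles, and squared-loss training makes CBOW compute a Green's function on these cycles. Each example acts as a dipole that tilts the scores along its cycle. This lets an example determine the answer to a query that never shared a training sentence with it.

The second set of results gives lower bounds. The pairs of three random relationships can be regrouped into three relationships in many nearly independent ways. Co-occurrence statistics cannot distinguish these groupings, and a sublinear number of examples does not help.

**Summary of contributions.** We (1) determine the predictions of trained CBOW for any two relationships with a shared vocabulary, (2) prove that its accuracy is exactly optimal among order-blind co-occurrence predictors, and (3) prove that neither a better use of co-occurrence nor a better choice of CBOW weights extends this to three relationships.

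**Related work.** The closest work is [1], whose sentence model, prompt format and least-squares formula we use. Min et al. [2] found empirically that identifying the label space explains much of the benefit of examples. *Our tasks all have the same label space.* Allen and Hospedales [3] derived vector-offset analogies from co-occurrence, Dai [4] gave relations that offsets cannot represent, and Dong et al. [5] identified a rank-one limitation of task vectors on bijections. *Our lower bounds hold at every embedding dimension.*

The proof of Theorem 3 builds on second-moment calculations for 1-factorizations of random regular graphs [6] and on the planting argument of [7]. It uses the permanent inequality of Bristiel and Caputo [8]. Frieze and Pérez-Giménez [9] recently applied the entropy form of that inequality to the corresponding second moment for hypergraphs. *Our contribution there is the bound on prediction from examples.* The proof of Theorem 4 uses cyclic monotonicity [10] and Har-Peled's smallest-ball argument for separators [11].

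## 2 In-context learning can arise without frequency cues

**Data.** The vocabulary consists of $K\ge2$ inputs $X$, $K$ answers $Y$, and $L$ filler words. The relationships are bijections $f_1,\dots,f_R:X\to Y$.

To generate a sentence of length $S$, draw $t\in[R]$ uniformly and draw a number $k$ with probability $p_k$. Choose $k$ distinct pairs $(x,f_t(x))$ and $S-2k$ distinct fillers uniformly, and shuffle the words. We assume $L\ge S\ge3$, $p_0<1$, and $k<\min(K,S/2)$ almost surely.

A prompt for task $t$ is
$$x_1\,f_t(x_1)\cdots x_\ell\,f_t(x_\ell)\,q,$$
where the inputs $x_1,\dots,x_\ell,q$ are distinct. Its correct answer is $f_t(q)$. In a random prompt, the task and the inputs are uniform. *Random relationships* are independent uniform bijections.

**Model.** A CBOW model is a matrix $A$ indexed by the vocabulary. On a prompt with word-count vector $n$, word $w$ receives the score $(An)(w)$. As in [1], the *trained* model has unrestricted embedding dimension and minimizes the population squared loss for predicting each word from the rest of its sentence.

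The *masked* model outputs a highest-scoring word outside the prompt, breaking ties uniformly. This is the usual convention for word analogies [12]. It amounts to subtracting a large multiple of the identity from $A$.

**Co-occurrence predictors.** The *pair graph* is the $R$-regular bipartite multigraph with an edge $\{x,f_t(x)\}$ for each $x$ and $t$. Its edges carry no task labels. Let $W$ be its adjacency matrix divided by $R$. A *co-occurrence predictor* is any function, possibly randomized, of $W$ and the prompt.

The population co-occurrence table depends on the relationships only through $W$ (Appendix A), so this definition covers every method based on that table. If sentences contain at most one pair, their entire distribution is determined by $W$. The definition then covers *every learner trained on the corpus*, including transformers.

**Roadmap of Section 2.** Section 2.1 describes the trained model's predictions for $R=2$. Section 2.2 shows that they are optimal.

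### 2.1 In-context learning on two relationships with a shared vocabulary

For $R=2$, the pair graph is a union of even cycles, where a double edge counts as a cycle of length two. Call a prompt *ambiguous* if its words on the query's cycle form a single arc that misses at least three words of that cycle. The arc may consist of the query alone. Such an arc can be paired up from either end, and the two readings have different answers.

As in Theorem 1 of [1], a condition on prompt length keeps the fillers from winning. To state it, define
$$a=\frac{\mathbb Ek}{K},\qquad b=\frac{\mathbb E[k(k-1)]}{K(K-1)},\qquad \mu=\mathbb E[2k],\qquad \nu=\mathbb E[2k(S-2k)],$$
$$\theta=\frac{(S-2)(a-b)}{a+(S-2)(a-b)},\qquad \gamma=\frac{a-2b}{a+2(S-2)(a-b)},$$
$$\rho=\frac{(S-\mu)\nu}{(S-1)\big[(S-1)^2\mu(S-\mu)-S(S-2)\nu\big]},\qquad \eta=\frac{\rho}{L}+\frac{1}{2K}\Big(\rho+\gamma-\frac1{S-1}\Big).$$
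Since $0<\theta<1$, there is a unique $\lambda\in(0,1)$ with $\theta=2\lambda/(1+\lambda^2)$. The condition is
$$(2\ell+1)\,\eta\le \lambda(1-\lambda)/4. \tag{1}$$

**Theorem 1 (ICL with a shared vocabulary).** *Let $f_1,f_2$ be any two bijections and assume (1). The trained CBOW model satisfies the following on every prompt with $\ell$ examples.*

*(a) The correct answer has the highest score among words outside the prompt. It is the unique maximizer unless the prompt is ambiguous. In that case the maximizers are exactly the two words adjoining the arc.*

*(b) If $\theta\ge4/5$ and the other relationship's answer to $q$ is absent from the prompt, the correct answer also strictly outscores every word in the prompt.*

The proof is in Appendix A. For fixed $S$ and $(p_k)$, condition (1) allows $\ell$ up to a constant multiple of $\min(K,L)$ when these are large.

For some corpora, (1) imposes no restriction. Take $S=8$ and $(p_0,p_1,p_2)=(1/2,0,1/2)$, one of the mixtures tested in [1]. Then $\rho=4/119$ and $\gamma\le1/13$, so
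$$\eta\le\frac{1}{1547}\Big(\frac{52}{L}-\frac{25}{K}\Big).$$
For $K\ge4$ and $L\ge3K$, we have $\theta\ge4/5$, and (1) holds at every prompt length.

Theorem 1 also applies when every sentence contains just one pair. No sentence then shows that two pairs belong to the same relationship. The model recovers this from their alternation around a cycle.

### 2.2 The trained model is optimal

**Theorem 2 (Optimality of CBOW).** *Draw two random relationships and a random prompt, and assume (1). The masked trained model has accuracy*
$$1-\frac{1}{2(\ell+1)}\left(1-\binom{K}{\ell+1}^{-1}\right).$$
*No co-occurrence predictor that ignores word order has higher accuracy. Using word order gains at most $1/(2K)$. If $\theta\ge4/5$, removing the mask loses at most $\ell/K$.*

The proof is in Appendix B. For large $K$, the accuracy is about $50\%$ with no examples, $75\%$ with one, and $95\%$ with nine. Thus CBOW benefits from additional examples here, unlike in the single-relationship experiments of [1]. On corpora with at most one pair per sentence, no architecture can beat it by more than $1/(2K)$.

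## 3 Scenarios where co-occurrence modeling fails

Section 3.1 allows any predictor but restricts its information to co-occurrence. Section 3.2 keeps the CBOW architecture but allows its weights to be chosen with full knowledge of the relationships.

### 3.1 Failed scenario 1: Three relationships and any co-occurrence predictor

Following a random edge from $q$ achieves accuracy at least $1/R$ without reading the examples. This is essentially the best possible.

**Theorem 3 (Failure of ICL: chance accuracy).** *For each $R\ge3$ there is a constant $C_R$ such that, for $R$ random relationships and a random prompt with $\ell$ examples, every co-occurrence predictor has accuracy at most*
$$\frac1R+C_R\left(\frac{\ell+\log K}{K}\right)^{1/4}.$$

The proof is in Appendix C. The threshold enters through the inequality $(R!)^2>R^R$, which holds for $R\ge3$ and becomes an equality at $R=2$. A constant number of examples gives $99\%$ accuracy for two relationships, while any constant advantage over chance requires $\Omega(K)$ examples for three.

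When $p_2>0$, the corpus itself contains enough information. A learner that knows the sentence distribution can output a word $y$ such that $\{x_1,f_t(x_1),q,y\}$ is the set of non-filler words of a possible sentence. This word is unique unless another relationship sends $x_1$ or $q$ to $f_t(x_1)$. The learner therefore has accuracy at least $1-2R/K$ with one example. Passing to co-occurrence statistics is what loses the information.

### 3.2 Failed scenario 2: Three relationships and any CBOW weights

Following Theorem 2 of [1], say that a model *selects correctly* on a prompt if $f_t(q)$ strictly outscores every $f_s(q)\ne f_t(q)$. This is weaker than requiring $f_t(q)$ to be the unique top word.

**Theorem 4 (Failure of ICL: arbitrary weights).**

*(a) Suppose $R\ge2$ and $f_1(x),\dots,f_R(x)$ are distinct for every $x$. Some CBOW model selects correctly on all one-example prompts if and only if $R=2$ and the pair graph is a single cycle. In that case, the masked trained model selects correctly for every $\ell\ge1$.*

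*(b) Fix $R\ge3$ and draw random relationships. With probability tending to one as $K\to\infty$, for every $\ell\le K/1000$, every CBOW model fails to select correctly on at least a $1/2000$ fraction of prompts.*

The proof is in Appendix D. The lower bounds apply to every loss and every corpus. They use only that a score is the sum of a term from the examples and a term from the query, so they also cover position-dependent word embeddings.

## 4 Discussion

Task selection by CBOW does not require the tasks to have different answer words. With two relationships, least-squares training extracts all the accuracy available from co-occurrence statistics and the bag of prompt words. With three random relationships on the same words, that information gives a vanishing advantage over chance.

## 5 Limitations and future work

Theorems 1 and 2 concern the population squared loss with equally frequent pairs, as do the CBOW theorems of [1]. At fixed sentence length, an example's influence decays exponentially with its distance from the query along the cycle. Margins can therefore be very small, and we make no finite-sample claim. Theorems 3 and 4(b) concern random relationships, and their exponent and constants are not optimized. Partially overlapping vocabularies are a natural next case.

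## References

[1] K. C. Wibisono and Y. Wang. From unstructured data to in-context learning: Exploring what tasks can be learned and when. arXiv:2406.00131, 2024.

[2] S. Min et al. Rethinking the role of demonstrations: What makes in-context learning work? EMNLP, 2022.

[3] C. Allen and T. Hospedales. Analogies explained: Towards understanding word embeddings. arXiv:1901.09813, 2019.

[4] F. Z. Dai. Word2vec conjecture and a limitative result. arXiv:2010.12719, 2020.

[5] Y. Dong, J. Jiang, Z. Zhu and X. Ning. Understanding task vectors in in-context learning: Emergence, functionality, and limitations. arXiv:2506.09048, 2025.

[6] M. Molloy, H. Robalewska, R. W. Robinson and N. C. Wormald. 1-factorizations of random regular graphs. *Random Structures & Algorithms* 10, 1997.

[7] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.

[8] A. Bristiel and P. Caputo. Entropy inequalities for random walks and permutations. arXiv:2109.06009, 2021.

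[9] A. Frieze and X. Pérez-Giménez. Contiguity of unions of perfect matchings and random regular uniform hypergraphs. arXiv:2611.16160, 2026.

[10] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16, 1987.

[11] S. Har-Peled. A simple proof of the existence of a planar separator. arXiv:1105.0103, 2011.

[12] T. Mikolov, K. Chen, G. Corrado and J. Dean. Efficient estimation of word representations in vector space. arXiv:1301.3781, 2013.

[13] C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. *Annals of Mathematics* 190, 2019.

# Supplementary Material

## A Proof of Theorem 1

Put $\kappa=(S-1)(1-\theta)$, which is at least one. For a prompt with count vector $n$, define a function on $X\cup Y$ by
$$\phi=\frac{1-\lambda^2}{\lambda(1+\lambda^2)}\Big(n-(I+\theta W)^{-1}n\Big).$$

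**Lemma 5.** *All fillers have the same score. The score of $w\in X\cup Y$ minus this common score is*
$$\frac{(S-1)\lambda(1-\lambda)}{(S-2)(1+\lambda)}\,\phi(w)-\frac{\kappa-1}{S-2}\,n(w)-(2\ell+1)\eta. \tag{2}$$

*Proof.* Let $N$ be the count vector of a sentence. Set $D=\operatorname{diag}(\mathbb EN)$ and $M=(S-2)\mathbb E[NN^\top]+D$, which is positive definite. As in [1], the normal equations are $AM=\mathbb E[NN^\top]-D$. Hence
$$A=\frac{I-(S-1)DM^{-1}}{S-2}.$$

On $X\cup Y$ we have $D=aI$ and
$$\mathbb E[NN^\top]=(a-b)(I+W)+b\mathbf 1\mathbf 1^\top.$$
The block between $X\cup Y$ and the fillers is constant, and the filler block is invariant under permutations. For a zero-sum vector $v$ supported on $X\cup Y$, it follows that $Mv=\frac{a}{1-\theta}(I+\theta W)v$. Therefore
$$Av=\frac{v-\kappa(I+\theta W)^{-1}v}{S-2}. \tag{3}$$

Vectors that are constant on $X\cup Y$ and constant on the fillers form another invariant subspace. Represent such a vector by its two class totals. Then $A$ acts as $(I-(S-1)\bar D\bar M^{-1})/(S-2)$, where
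$$\bar D=\operatorname{diag}(\mu,S-\mu),\qquad \bar M=(S-1)^2\bar D-(S-2)\nu\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
Inverting $\bar M$ shows that $(1,0)$ is sent to $(\frac1{S-1}-\rho,\rho)$.

Write $n=v+\frac{2\ell+1}{2K}\mathbf 1_{X\cup Y}$. The operator on the right of (3) multiplies $\mathbf 1_{X\cup Y}$ by $\gamma$. Thus each filler has score $(2\ell+1)\rho/L$, and on $X\cup Y$,
$$An=\frac{n-\kappa(I+\theta W)^{-1}n}{S-2}+\frac{2\ell+1}{2K}\Big(\frac1{S-1}-\rho-\gamma\Big)\mathbf 1.$$
Subtracting, and using $1-\theta=(1-\lambda)^2/(1+\lambda^2)$, gives (2). ∎

**The kernel.** Number a cycle of length $2m$ so that pair $i$ of the prompted relationship has its input at position $2i$ and its answer $y_i$ at position $2i+1$. On the query's cycle, put $q$ at position $0$. The correct answer is then $y_0$, and the other relationship's answer is $y_{m-1}$.

Extend $n$ periodically to $\mathbb Z$, where $W$ averages the two neighbors. Direct substitution shows that $(I+\theta W)^{-1}$ has kernel $\frac{1+\lambda^2}{1-\lambda^2}(-\lambda)^{|u|}$. Thus
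$$\phi(u)=\sum_{v\in\mathbb Z}\Phi(u-v)n(v),\qquad \Phi(0)=-\theta,\qquad \Phi(u)=(-\lambda)^{|u|-1}\quad(u\ne0).$$

Let $\zeta=\lambda^2$. An example at pair $j\in\mathbb Z$ contributes to $\phi(y_i)$ the amount
$$\begin{cases}(1-\lambda)\zeta^{j-i-1},&j>i,\\ 1-\theta,&j=i,\\ -\lambda(1-\lambda)\zeta^{i-j-1},&j<i.\end{cases} \tag{4}$$
For the input of pair $i$, left and right are exchanged. In either case, the examples at $j\ne i$ contribute a total in
$$\Big[-\frac{\lambda}{1+\lambda},\ \frac1{1+\lambda}\Big]. \tag{5}$$

The query contributes nothing on other cycles and a negative amount to each input on its own cycle. To $y_i$ on its own cycle, for $0\le i<m$, it contributes
$$Q(i)=\frac{\zeta^i+\zeta^{m-1-i}}{1-\zeta^m}.$$

**Part (a).** Since $Q(0)>1$, (5) gives $\phi(y_0)>1/(1+\lambda)$. By (1) and (2), $y_0$ beats the fillers. By (5), it also beats every word outside the prompt that is an input or lies on another cycle.

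It remains to compare answers on the query's cycle. Let $J\subseteq\{1,\dots,m-1\}$ index the examples on that cycle. Summing (4) over periodic copies, example $j$ contributes $h((j-i)\bmod m)$ to $\phi(y_i)$, where
$$h(r)=\frac{(1-\lambda)(\zeta^{r-1}-\lambda\zeta^{m-r-1})}{1-\zeta^m}\quad(1\le r<m),\qquad h(0)=\frac{(1-\lambda)^2(1+\zeta^{m-1})}{(1-\zeta^m)(1+\zeta)}.$$
The function $h$ is strictly decreasing on $\{1,\dots,m-1\}$. For $1\le i<m$,
$$\phi(y_0)-\phi(y_i)=Q(0)-Q(i)+\sum_{j\in J}\delta_j,\qquad \delta_j=h(j)-h((j-i)\bmod m). \tag{6}$$
Monotonicity gives $\delta_j>0$ for $j<i$ and $\delta_j<0$ for $j>i$.

Among sets $J$ not containing $i$, (6) is therefore uniquely minimized by $J_i=\{i+1,\dots,m-1\}$. For this set, the prompt occupies the arc $2i+2,\dots,2m$. Reflecting the cycle about the center of this arc preserves $n$ and exchanges $y_0$ with $y_i$. The minimum is thus zero. The ambiguous prompts are exactly those with $J=J_i$ for some $1\le i<m$, and this $i$ is unique. This proves (a).

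**Part (b).** Now $\lambda\ge1/2$. Since $\kappa\ge1$, it suffices by (2) to compare values of $\phi$. Pair $-1$ is not an example, so (4) and (5) give
$$\phi(y_0)>\frac1{1+\lambda}+\lambda(1-\lambda)\ge\frac1{1+\lambda}+1-\theta.$$
The right side bounds $\phi$ at every prompt word except the answers $y_i$ with $i\in J$.

For such an answer, $1\le i\le m-2$. Since $m-1\notin J$, comparison with $J_i$ in (6) gives
$$\phi(y_0)-\phi(y_i)\ge\delta_i-\delta_{m-1}=h(i)+h(m-1-i)-h(m-1)-h(0).$$
Put $z=\zeta^{m-2}\in(0,1)$. After multiplication by $(1-\zeta^m)/(1-\lambda)$, the right side is at least
$$(\zeta^{i-1}+\zeta^{m-2-i})(1-\lambda^3)-z+2\lambda-1\ \ge\ (1-z)(2\lambda-1)+2z\lambda(1-\lambda^2)>0.$$
This proves (b). ∎

## B Proof of Theorem 2

By Theorem 1, the masked model's error is half the probability of ambiguity. Fix the task $t$ and the prompt's inputs. The permutation $\tau=f_t^{-1}f_{3-t}$ of $X$ is uniform. The prompt is ambiguous exactly when, for some $0\le r\le\ell$, its inputs on the query's cycle are the $r+1$ distinct words $q,\tau q,\dots,\tau^rq$, and $\tau^{r+1}q\ne q$.

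Write $(u)_r$ for the falling factorial. The first $r$ steps from $q$ all land on example inputs with probability $(\ell)_r/(K)_r$. Given these steps, contract their path to a point. What remains is a uniform permutation of $K-r$ points, of which $\ell+1-r$ come from the prompt.

Deleting the other points from its cycles gives a uniform permutation of these $\ell+1-r$ points. So the contracted point shares its cycle with no other prompt point with probability $1/(\ell+1-r)$. It is a fixed point with probability $1/(K-r)$. The probability of ambiguity is therefore
$$\sum_{r=0}^{\ell}\frac{(\ell)_r}{(K)_r}\Big(\frac1{\ell+1-r}-\frac1{K-r}\Big)=\sum_{r=0}^{\ell}(T_r-T_{r+1}),\qquad T_r=\frac{(\ell+1)_r}{(\ell+1)(K)_r}.$$
The sum equals $\frac1{\ell+1}\big(1-\binom K{\ell+1}^{-1}\big)$, which gives the stated accuracy.

For optimality, an instance consists of $f_1,f_2,t$, the set of examples, and $q$. All instances are equally likely. Given an ambiguous instance, exchange $f_1$ and $f_2$ on the query's cycle. Make the opposite end of the arc the query, and pair the rest of the arc using the new $f_t$. This is an involution on ambiguous instances. It preserves $W$ and the bag of prompt words, and it changes the correct answer. Every order-blind co-occurrence predictor therefore errs with probability at least one half on ambiguous instances.

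When $r=0$, the involution also preserves the ordered prompt. This case has probability $\frac1{\ell+1}-\frac1K$, so every co-occurrence predictor has error at least $\frac1{2(\ell+1)}-\frac1{2K}$.

Finally, by Theorem 1(b), the mask matters only if $\tau q$ is an example input. This has probability $\ell/K$. ∎

## C Proof of Theorem 3

We use the following result [8, Corollary 1.14]. For $\omega=R\log R/\log R!$, the permanent of a nonnegative $R\times R$ matrix is at most the product of the $\ell_\omega$ norms of its rows. For $R\ge3$,
$$(R!)^2=\prod_{j=1}^R j(R+1-j)>R^R,$$
so $\delta:=2/\omega-1$ is positive.

**Giving the predictor more information.** By symmetry, take the task to be $1$ and fix the example inputs, which form a set $J$. Give every word $w\in X\cup Y$ ports numbered $1,\dots,R$, and draw independent uniform permutations $\sigma_w$ of $[R]$. For all $x$ and $t$, join port $\sigma_x(t)$ of $x$ to port $\sigma_{f_t(x)}(t)$ of $f_t(x)$.

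This defines a bijection $\Gamma$ from input ports to answer ports. Given $\sigma=(\sigma_w)$, it is uniform among the $(K!)^R$ bijections that respect the task labels assigned by $\sigma$.

Reveal $O=(\Gamma,(\sigma_x(1))_{x\in J})$. This determines $W$ and the examples, and it takes at most $R^\ell(RK)!$ values. Call a value *typical* if its probability is at least $1/(KR^\ell(RK)!)$. Then $O$ is atypical with probability at most $1/K$.

**Comparing two posterior samples.** Given $O$, draw $\sigma'$ independently from the conditional law of $\sigma$. A port has type $(s,t)$ if $\sigma$ labels it $s$ and $\sigma'$ labels it $t$. Let $C_{st}$ count the input ports of type $(s,t)$. Each row of $C/K$ is a probability vector. Let $H_s$ be the entropy of row $s$, and put
$$\Delta(C)=\sum_s(\log R-H_s).$$

Let $P_0(C)$ be the probability that $K$ independent uniform $R\times R$ permutation matrices sum to $C$. A port bijection respects both $\sigma$ and $\sigma'$ exactly when it preserves types. This requires the answer ports to have the same type counts $C$, and there are then $\prod_{s,t}C_{st}!$ such bijections.

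The joint law is $\Pr(\sigma,\sigma',o)=\Pr(\sigma,o)\Pr(\sigma',o)/\Pr(o)$, and $o$ is determined by $\Gamma$ and $\sigma$. Summing gives
$$\Pr(C,\ O\text{ typical})\le KR^\ell\,\frac{(RK)!\prod_{s,t}C_{st}!}{(K!)^{2R}}\,P_0(C)^2. \tag{7}$$
The standard multinomial bounds
$$\frac{(RK)!}{(K!)^R}\le R^{RK},\qquad \frac{K!}{\prod_tC_{st}!}\ge(K+1)^{-R}e^{KH_s}$$
show that the fraction in (7) is at most $(K+1)^{R^2}e^{K\Delta}$.

To bound $P_0(C)$, set $B_{st}=(C_{st}/K)^{1/\omega}$. Every row has $\ell_\omega$ norm one, so $\operatorname{perm}B\le1$. Expanding the $K$-th power of the permanent, with $0^0=1$, gives
$$P_0(C)\prod_{s,t}B_{st}^{C_{st}}\le\Big(\frac{\operatorname{perm}B}{R!}\Big)^K\le e^{-KR\log R/\omega}.$$
The product on the left equals $e^{-K\sum_sH_s/\omega}$. Hence $P_0(C)\le e^{-K\Delta/\omega}$, and (7) is at most $K(K+1)^{R^2}R^\ell e^{-\delta K\Delta}$.

There are at most $(K+1)^{R^2}$ matrices $C$. A union bound yields
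$$\Pr(\Delta>\Delta_0)\le\frac2K,\qquad \Delta_0=\frac{\ell\log R+(2R^2+2)\log(K+1)}{\delta K}.$$
Pinsker's inequality, applied to the first row, now gives
$$\frac{\mathbb EC_{11}}K-\frac1R\le\varepsilon:=\sqrt{\Delta_0/2}+\frac2K.$$

**Bounding the accuracy.** Let $\pi_x$ be the conditional law of $\sigma_x(1)$ given $O$, and let $u$ be uniform on $[R]$. Conditional independence gives
$$\frac1K\sum_{x\in X}\mathbb E\|\pi_x-u\|_2^2=\frac{\mathbb EC_{11}}K-\frac1R\le\varepsilon.$$
The terms with $x\in J$ have the largest possible value, so the average over $x\notin J$ is also at most $\varepsilon$.

Except with probability at most $\binom R2/K$, the query has $R$ distinct neighbors. Predicting $f_1(q)$ is then the same as predicting $\sigma_q(1)$. The accuracy is therefore at most
$$\mathbb E\max_j\pi_q(j)+\frac{\binom R2}{K}\le\frac1R+\sqrt\varepsilon+\frac{\binom R2}{K},$$
which has the claimed form. ∎

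## D Proof of Theorem 4

Fix $A$ and a set $J$ of example inputs. Define $\psi:X\cup Y\to\mathbb R^R$ by
$$\psi_t(y)=\sum_{j\in J}\big[A(y,j)+A(y,f_t(j))\big],\qquad \psi_t(x)=\psi_t(f_t(x))+A(f_t(x),x).$$
Call an input $x$ *good* if, for every $t$, the vector $\psi(f_t(x))-\psi(x)$ has its unique largest coordinate at $t$. Call it *bad* otherwise.

For $x\notin J$, coordinate $t$ of this vector minus coordinate $s$ is the margin of $f_s(x)$ over $f_t(x)$ on the task-$s$ prompt with query $x$. Thus $x\notin J$ is good whenever its answers are distinct and the model selects correctly on all $R$ of its prompts. With $g_{st}=\psi_s-\psi_t$, every good input satisfies
$$g_{st}(f_t(x))<g_{st}(x)<g_{st}(f_s(x))\qquad(s\ne t). \tag{8}$$

**Part (a).** Suppose the model selects correctly on all one-example prompts, and take $|J|=1$. At least $K-1$ inputs are good. Fix a good input $x_0$, and color each word $w$ by an index $t$ maximizing $\psi_t(w)-\psi_t(x_0)$.

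Call $(x,t)$ a *hit* if $f_t(x)$ has color $t$. Each answer accounts for exactly one hit, so there are $K$ hits. The input $x_0$ has $R$ hits. Any other good input $x$, say of color $t$, has the hit $(x,t)$, because
$$\psi(f_t(x))-\psi(x_0)=\big[\psi(f_t(x))-\psi(x)\big]+\big[\psi(x)-\psi(x_0)\big]$$
has its unique largest coordinate at $t$. Hence $K\ge R+(K-2)$, which forces $R=2$.

By (8), a cycle cannot have only good inputs, since $g_{12}$ would increase all the way around it. There is at most one bad input, so there is only one cycle.

Conversely, suppose there is one cycle and $\ell\ge1$. In the notation of Appendix A, the competing answer is $y_{m-1}$. If it is in the prompt, it is masked. Otherwise (6) is strictly positive, because $J\ne J_{m-1}=\varnothing$.

**Part (b).** It suffices to treat $R=3$, since the general case follows by averaging over triples of relationships. Let $\beta$ be the number of bad inputs.

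**Lemma 6.** *For $K\ge4$, some set containing between $1/7$ and $6/7$ of the words of $X\cup Y$ has at most $15\beta$ edges leaving it in the pair graph.*

*Proof.* Regard $\psi$ as taking values in the plane $\mathbb R^3/\mathbb R\mathbf 1$, with norm $\|v\|=\max_{s,t}(v_s-v_t)$. A small perturbation makes the points distinct and keeps good inputs good. Translate and rescale so that the unit ball is a smallest ball containing at least $1/7$ of the words.

For $1<r<2$, let $U_r=\{w:\|\psi(w)\|\le r\}$. The ball of radius $r$ is a regular hexagon. It is covered by six balls of radius $r/2<1$, centered halfway to its vertices. Thus $U_r$ contains between $1/7$ and $6/7$ of the words.

Fix $s\ne t$ and $c\in\mathbb R$. Since $f_s$ and $f_t$ are bijections, equally many inputs satisfy $g_{st}(f_t(x))\le c<g_{st}(f_s(x))$ and $g_{st}(f_s(x))\le c<g_{st}(f_t(x))$. By (8), the latter inputs are all bad. Integrating over $c\in[-2,2]$ gives
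$$\sum_{x\text{ good}}\operatorname{length}\big([g_{st}(f_t(x)),g_{st}(f_s(x))]\cap[-2,2]\big)\le4\beta. \tag{9}$$

Put $\chi(w)=\min(\|\psi(w)\|,2)$, and consider an edge from a good input $x$ to $y=f_s(x)$. We claim that
$$|\chi(y)-\chi(x)|\le\sum_{t\ne s}\operatorname{length}\big([g_{st}(x),g_{st}(y)]\cap[-2,2]\big).$$
If the segment from $\psi(x)$ to $\psi(y)$ misses the ball of radius $2$, the left side is zero. Otherwise, the part inside the ball has endpoints of norms $\chi(x)$ and $\chi(y)$. Its direction has largest coordinate $s$, so its length equals the increase of some $g_{st}$ along it. On this part $|g_{st}|\le2$. The triangle inequality proves the claim.

By (8) and (9), applied to the three unordered pairs $\{s,t\}$, the quantities $|\chi(y)-\chi(x)|$ sum to at most $12\beta$ over all edges at good inputs. For uniform $r\in(1,2)$, the expected number of these edges leaving $U_r$ is therefore at most $12\beta$. Bad inputs have $3\beta$ edges in total, so some $U_r$ has the required property. ∎

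By [13], the second largest adjacency eigenvalue of the union of three independent uniform perfect matchings between $X$ and $Y$ is at most $2\sqrt2+o(1)$, with probability tending to one. On this event, every set of the size in Lemma 6 has at least
$$\big(3-2\sqrt2-o(1)\big)\cdot\frac6{49}\cdot2K\ge0.042K$$
outgoing edges. Hence $\beta\ge0.0028K$, simultaneously for all $A$ and $J$.

The expected number of inputs on which two relationships agree is at most three, so this number is $o(K)$ with probability tending to one. At most $0.001K$ inputs lie in $J$. For large $K$, at least $0.0017K$ bad inputs remain, and each gives a prompt on which selection fails. There are at most $3K$ choices of task and query for each $J$, so the failure fraction exceeds $1/2000$. ∎
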